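# How to let the student teach: Exact transport from misspecified self-distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation trains a velocity field, the teacher, together with a flow map, the student. If the student cannot represent the true flow map and its gradients reach the teacher, then the teacher is pulled away from the flow matching velocity. One expects it to generate the wrong distribution. We show that in Eulerian self-distillation this need not happen. Take the teacher to be a gradient field, and let the student be its Euler step plus a correction that is held fixed in the teacher's update. Then every stationary teacher transports the base *exactly* onto the target, whatever the capacity of the correction, the weight $\lambda$ of the distillation loss, or the way that loss is sampled. The same holds for general vector fields once one Jacobian is transposed in the backward pass. Without the correction, the objective is an ordinary nonconvex loss. We prove that it has no spurious stationary points and that its excess value bounds the Wasserstein error. For smooth data on the torus, a single step converges to the optimal transport map at rate $1/\lambda$. The Lagrangian and progressive objectives do not preserve the target.

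## 1 Introduction

Flow-based generative models learn a velocity field and draw samples by integrating it (Albergo and Vanden-Eijnden, 2023; Lipman et al., 2023; Liu et al., 2023). Consistency models and other flow map models avoid the integration by learning its result (Song et al., 2023). Boffi et al. (2025) train both objects at once, adding an Eulerian (ESD), Lagrangian (LSD) or progressive (PSD) self-distillation term to the flow matching loss. Over an unrestricted class of models, the three sums have the same minimizer.

When the student is restricted, the two terms compete. The teacher can then lower the total loss by making its trajectories easier to imitate, at the price of a wrong velocity. Boffi et al. use stopgradients so that the student adapts to the teacher and not the reverse. Their error bounds depend on the value of the loss, which stays positive in this regime. This leaves a basic question: if the student is allowed to reshape the teacher, what distribution does the teacher generate? In this work, we find that

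> *Eulerian feedback from the student can change the teacher's whole path while leaving its endpoint exactly correct.*

Our main contributions are:

1. **Exact transport.** We prove that stationary teachers generate the target exactly at every distillation weight (Propositions 2.2 and 3.1). An energy identity bounds the remaining distillation loss by $O(1/\lambda)$, independently of the student's architecture (Proposition 2.4).
2. **Global landscape.** For the Euler student, we show that self-distillation is flow matching on a second, hidden interpolant between the same endpoints (Proposition 2.5). On the torus, we construct the minimizer for large $\lambda$ and identify its limit (Proposition 2.6).
3. **A converse.** Subject to a smoothness condition, a penalty that preserves the target can depend locally only on the teacher's acceleration. In particular, LSD and PSD introduce bias (Proposition 2.7).

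Exactness was known at the two extremes: $\lambda=0$ is flow matching, and $\lambda=\infty$ corresponds to the optimal flow matching of Kornilov et al. (2024). Our results cover the range between them, where the teacher is neither the flow matching velocity nor straight. All proofs are in Appendix A.

## 2 Theoretical framework

### 2.1 Interpolants, teachers and students

**Interpolants.** Let $\Omega$ be $\mathbb R^d$ or the torus $\mathbb T^d$, and let $\rho_0,\rho_1$ be probability measures with finite second moments. An *interpolant* is a random absolutely continuous curve $\gamma$ with $\gamma_0\sim\rho_0$, $\gamma_1\sim\rho_1$ and finite action $\mathcal A(\gamma)=\int_0^1\mathbb E|\dot\gamma_t|^2dt$. Every interpolant has $\mathcal A(\gamma)\ge W_2^2(\rho_0,\rho_1)$.

We fix an interpolant $I$ for training, such as $I_t=\alpha_tx_0+\beta_tx_1$, and assume that its law $\rho_t$ has a density for almost every $t$. The flow matching loss is
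$$\mathcal L_b(\hat b)=\int_0^1\mathbb E|\hat b_t(I_t)-\dot I_t|^2dt. \tag{1}$$
To compare the marginals of a random curve $\gamma$ with those of $I$, we write
$$\Delta_\gamma(G)=\int_0^1\mathbb E\big[G_t(\gamma_t)-G_t(I_t)\big]dt.$$

**Teachers.** A field $\hat b$ is *regular* if it is $C^1$ on $[0,1]\times\Omega$, has continuous second spatial derivatives, and satisfies $|\nabla\hat b|\le\hat L$ and $|\partial_t\hat b|\le C(1+|x|)$. We write $\Phi_{s,t}$ for its exact flow map, $\hat x_t=\Phi_{0,t}(x_0)$ with $x_0\sim\rho_0$, and $\mu_t$ for the law of $\hat x_t$. The material derivative is $D=\partial_t+\hat b\cdot\nabla$, and the teacher's *acceleration* is $a=D\hat b$.

**Students.** We use the second-order parameterization suggested by Boffi et al. (2025, Section 3),
$$\hat X_{s,t}(x)=x+(t-s)\hat b_s(x)+\tfrac12(t-s)^2\hat\psi_{s,t}(x). \tag{2}$$
The correction $\hat\psi$ may belong to any class of $C^1$ functions. We call $\hat\psi=0$ the *Euler student*. Differentiating (2) gives the Eulerian residual
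$$\partial_s\hat X_{s,t}+\nabla\hat X_{s,t}\,\hat b_s=(t-s)\,r_{s,t},\qquad r_{s,t}=a_s-q_{s,t}, \tag{3}$$
where $q_{s,t}=\hat\psi_{s,t}-\frac12(t-s)(\partial_s\hat\psi_{s,t}+\nabla\hat\psi_{s,t}\hat b_s)$.

**Learning.** Let $\nu$ be a finite measure on triples $(s,t,x)$ with $s\le t$, with finite second moment. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, evaluating one-time fields at $(s,x)$. We assume $\|q\|<\infty$. For $\lambda>0$, the objective is
$$\mathcal L_\lambda=\mathcal L_b+\lambda\,\mathcal L_{\mathsf{ESD}},\qquad \mathcal L_{\mathsf{ESD}}=\|r\|^2. \tag{4}$$
The choice $\lambda=1$, $\nu=(t-s)^2\rho_s(dx)\,ds\,dt$ gives the ESD objective of Boffi et al.

The teacher receives gradients through $\mathcal L_b$ and $a$, with $q$ and $\nu$ held fixed. For the Euler student and a fixed $\nu$, this is the full gradient of (4), with no stopgradient anywhere.

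### 2.2 Characterizing the stationary points

Suppose that $\hat b=\nabla\phi$. We call a $C^1$ potential $\phi$ regular if its gradient is regular. The acceleration is then also a gradient:
$$a=\nabla F,\qquad F=\partial_t\phi+\tfrac12|\nabla\phi|^2. \tag{5}$$
A *test function* is a function $\eta$ with compact support in $[0,1]\times\Omega$ such that $\eta$ and $\nabla\eta$ are $C^1$. It need not vanish at $t=0$ or $t=1$. The variation of $F$ in the direction $\eta$ is $D\eta$, so the variation of the loss is
$$\delta\mathcal L_\lambda[\eta]=2\int_0^1\mathbb E\big[(\hat b_t(I_t)-\dot I_t)\cdot\nabla\eta_t(I_t)\big]dt+2\lambda\langle r,\nabla D\eta\rangle. \tag{6}$$
The teacher is *stationary* if (6) vanishes for all test functions. Our key observation is that this variation separates into an endpoint term and terms that depend only on $D\eta$.

**Lemma 2.1 (Endpoint separation).** *For every regular potential and every test function,*
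$$\tfrac12\delta\mathcal L_\lambda[\eta]=\int\eta_1\,d(\mu_1-\rho_1)+\lambda\langle r,\nabla D\eta\rangle-\Delta_{\hat x}(D\eta). \tag{7}$$

The directions $\eta^f_t=f\circ\Phi_{t,1}$ satisfy $D\eta^f=0$. The student therefore sends no gradient along them, and flow matching uses exactly these directions to correct the endpoint.

**Proposition 2.2 (Exact transport).** *For any $\lambda$, $\nu$ and $\hat\psi$, a regular potential is stationary if and only if*
$$\mu_1=\rho_1\qquad\text{and}\qquad \Delta_{\hat x}(G)=\lambda\langle r,\nabla G\rangle\quad\text{for all }G\in C_c^\infty([0,1]\times\Omega). \tag{8}$$
*Moreover, every regular potential satisfies $\mathsf{TV}(\mu_1,\rho_1)\le\frac14\sup_{|\eta|\le1}\delta\mathcal L_\lambda[\eta]$.*

The second condition in (8) shows where the bias goes. For the Euler student, if the $(s,x)$-marginal of $\nu$ has density $\nu_s(x)$, it reads
$$-\lambda\,\nabla\cdot(\nu_t\nabla F_t)=\mu_t-\rho_t. \tag{9}$$
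Whenever the distillation loss is positive, the teacher has the wrong marginals at intermediate times. It returns to the correct one at $t=1$.

To measure what the student gains, we compare flow matching losses on different interpolants. The next lemma applies the integration by parts behind action matching (Neklyudov et al., 2023) to two curves.

**Lemma 2.3 (Change of interpolant).** *For every regular potential and every interpolant $\gamma$,*
$$\mathcal L_b(\nabla\phi)=\mathcal A(I)-\mathcal A(\gamma)+\int_0^1\mathbb E|\nabla\phi_t(\gamma_t)-\dot\gamma_t|^2dt-2\Delta_\gamma(F). \tag{10}$$

**Proposition 2.4 (Energy identity).** *Let a regular potential be stationary, and suppose that $\langle r,q\rangle=0$. Then*
$$2\lambda\,\mathcal L_{\mathsf{ESD}}+\mathcal L_b+\mathcal A(\hat x)=\mathcal A(I). \tag{11}$$
*If also $\int_0^1\mathbb E|r_{s,1}(\hat x_s)|^2ds\le\kappa\,\mathcal L_{\mathsf{ESD}}$, then the one-step sampler satisfies*
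$$W_2^2(\hat X_{0,1}\sharp\rho_0,\rho_1)\le\frac{\kappa}{6\lambda}\big(\mathcal A(I)-W_2^2(\rho_0,\rho_1)\big). \tag{12}$$

The condition $\langle r,q\rangle=0$ says that $\mathcal L_{\mathsf{ESD}}$ is stationary under rescaling of $\hat\psi$. It holds for the Euler student. It also holds for any network $\hat\psi$ with a linear last layer at which the gradient of $\mathcal L_{\mathsf{ESD}}$ vanishes. The bound (12) contains no Lipschitz constant and no approximation error for the student.

### 2.3 The hidden interpolant

We now take the Euler student and a fixed $\nu$, so that $\mathcal L_\lambda$ is a quartic functional of $\phi$. To identify its infimum, we also admit potentials with kinks. A *rough potential* is a Lipschitz function $\phi$ on $[0,1]\times\Omega$ for which $\partial_t\phi+\frac12|\nabla\phi|^2$ agrees almost everywhere with some $F\in C_c^\infty$. For such a potential we set $a=\nabla F$. Let $\mathcal L_\lambda^*$ be the infimum of $\mathcal L_\lambda$ over regular and rough potentials.

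For an interpolant $\gamma$, define
$$H(\gamma)=\sup\{\Delta_\gamma(G):G\in C_c^\infty,\ \|\nabla G\|\le1\},\qquad J_\lambda(\gamma)=\mathcal A(\gamma)+\frac{H(\gamma)^2}{\lambda}. \tag{13}$$
Thus $J_\lambda$ weighs kinetic energy against a negative Sobolev distance from the training marginals. It is convex in the law of $\gamma$.

**Proposition 2.5 (Hidden interpolant).** *For every $\lambda>0$, the functional $J_\lambda$ has a minimizer $\gamma^\lambda$ among interpolants, and $\mathcal L^*_\lambda=\mathcal A(I)-J_\lambda(\gamma^\lambda)$. There is a field $a^\lambda\in L^2(\nu)$ such that every regular potential satisfies*
$$\mathcal L_\lambda(\phi)-\mathcal L^*_\lambda=\int_0^1\mathbb E|\nabla\phi_t(\gamma^\lambda_t)-\dot\gamma^\lambda_t|^2dt+\lambda\|a-a^\lambda\|^2. \tag{14}$$
*In addition:*

*(i) Every regular potential satisfies $W_2^2(\mu_1,\rho_1)\le e^{2\hat L}\big(\mathcal L_\lambda(\phi)-\mathcal L^*_\lambda\big)$.*

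*(ii) Every regular stationary potential is a global minimizer, and its trajectories minimize $J_\lambda$.*

*(iii) There is a field $b^\lambda$ with $\dot\gamma^\lambda_t=b^\lambda_t(\gamma^\lambda_t)$ almost surely for almost every $t$. The velocities of every minimizing sequence converge to $b^\lambda$ in $L^2$ along $\gamma^\lambda$, once rough terms are mollified in space at sufficiently small scales.*

The algorithm only ever samples $I$. Nevertheless, by (14), it performs noiseless flow matching on $\gamma^\lambda$, which has the same endpoint laws. The bound in (i) involves only the excess loss, however large the irreducible distillation loss may be.

As $\lambda$ grows, (13) favors the least action. The next result makes this quantitative and shows that regular minimizers exist.

**Proposition 2.6 (Optimal transport limit).** *Let $\Omega=\mathbb T^d$, and let $\rho_t(x)$ and $\nu_t(x)$ be smooth and positive on $[0,1]\times\mathbb T^d$. Let $T$ be the quadratic optimal transport map from $\rho_0$ to $\rho_1$. There are constants $\lambda_0$ and $C$ such that, for every $\lambda\ge\lambda_0$, the Euler objective has exactly one regular stationary field $\nabla\phi$. It attains $\mathcal L_\lambda^*$, it has $\mu_1=\rho_1$, and*
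$$\|\hat X_{0,1}-T\|_{C^2}\le C/\lambda.$$

For example, $I$ may be the linear interpolant between a Gaussian and an independent Gaussian mixture, reduced modulo $\mathbb Z^d$, with $\nu_t=\rho_t$. For comparison, consider the Euler student without feedback. On $\mathbb R^d$, with the linear interpolant and independent endpoints, the flow matching velocity is $b_0(x)=\mathbb E[x_1]-x$, and one step sends every sample to the mean.

### 2.4 Which objectives preserve the target?

Let $\Omega=\mathbb T^d$. Let $\mathcal R$ be a penalty that does not depend on $I$ and is Fréchet differentiable on $C^k$ vector fields for some $k$. We call $\mathcal R$ *unbiased* on a class of fields if every smooth stationary point of $\mathcal L_b+\lambda\mathcal R$ in that class has $\mu_1=\rho_1$, for all $\lambda$, $\rho_0$, $\rho_1$ and $I$. We say that $\mathcal R$ has a *smooth gradient* at $\hat b$ if $\delta\mathcal R[h]=\iint g\cdot h\,dx\,dt$ for some smooth $g$.

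**Proposition 2.7 (Converse).**

*(i) Let $\mathcal R$ be unbiased on gradient fields. Then $\mathcal R$ is constant along every smooth curve of smooth gradient fields that share the same acceleration and at which $\mathcal R$ has a smooth gradient.*

*(ii) For the Euler student with $x$ sampled uniformly, the LSD and PSD penalties fail to be unbiased in every dimension, both on gradient fields and on all fields.*

*(iii) For $d\ge2$, the ESD penalty $\iint|a|^2dx\,dt$ fails to be unbiased on the class of all fields.*

The three characterizations of the flow map are equivalent when their residuals vanish. Propositions 2.2 and 2.7 separate them when the residuals cannot vanish.

## 3 Algorithmic aspects

**General vector fields.** Most networks output a velocity rather than a potential, and Proposition 2.7(iii) shows that the full gradient is then biased. A change to the backward pass repairs this. The variation of $a$ in the direction $h$ is $Dh+\nabla\hat b\,h$. We replace it by
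$$\mathfrak Dh=Dh+(\nabla\hat b)^{\top}h. \tag{15}$$
The two agree for potential teachers. To implement (15), one evaluates
$$a=\partial_t\hat b+\nabla\hat b\;\mathsf{sg}(\hat b)+\mathsf{sg}(\nabla\hat b)^\top\big(\hat b-\mathsf{sg}(\hat b)\big),$$
which leaves the value of the loss unchanged.

**Proposition 3.1 (Transposed feedback).** *Let $\hat b$ be any regular field such that, for all compactly supported $C^1$ fields $h$,*
$$\int_0^1\mathbb E\big[(\hat b_t(I_t)-\dot I_t)\cdot h_t(I_t)\big]dt+\lambda\langle r,\mathfrak Dh\rangle=0. \tag{16}$$
*Then $\mu_1=\rho_1$. If $\langle r,q\rangle=0$, the conclusions of Proposition 2.4 also hold.*

**Sampling.** Exactness holds for every $\nu$, so the distillation points can be chosen solely for the student's benefit. Drawing $s$ uniformly, setting $t=1$, and taking detached samples $x\sim\mu_s$ gives $\kappa=1$ in (12). Weights on the distillation term can be absorbed into $\nu$. The flow matching term must be left unweighted, since Lemma 2.1 uses this.

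**Loss weighting.** Taking the square root of the distillation loss makes the *one-step* sampler exact at a finite weight. Let $\gamma^{\mathsf{OT}}$ be the displacement interpolant, which moves at constant speed from $x_0$ to $T(x_0)$.

**Proposition 3.2 (Sharp threshold).** *In the setting of Proposition 2.6, the velocity of $\gamma^{\mathsf{OT}}$ minimizes $\mathcal L_b+\Lambda\sqrt{\mathcal L_{\mathsf{ESD}}}$ over regular potentials if and only if $\Lambda\ge2H(\gamma^{\mathsf{OT}})$. In that case it is the only minimizing field, and $\hat X_{0,1}=T$.*

## 4 Related work

**Flow map training.** Shen et al. (2026) characterize the stationary points of several stopgradient flow map objectives. They and Nath et al. (2026) prove convergence in function space. In those results the student can represent the true flow map. We allow an arbitrary correction class and study how the student changes the teacher.

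**Straightening.** Rectified flow preserves the target and reaches straightness $O(1/k)$ for the best of $k$ rounds of simulation and retraining (Liu et al., 2023). Identity (11) is an analogue of their energy argument for a single stationary point, with $\lambda$ in the role of $k$. Yang et al. (2024) penalize changes of velocity along paths and describe a trade-off with accuracy. Khan (2026) penalizes the acceleration and points out that the flow matching velocity generally has nonzero acceleration. Our teachers avoid this obstruction by leaving the marginals $\rho_t$. Kunkel et al. (2026) also study explicit penalties in flow matching, and Onken et al. (2021) add a Hamilton–Jacobi penalty to likelihood training.

**Optimal transport.** The closest results are those of Kornilov et al. (2024) and Kornilov and Korotin (2025). They restrict flow matching and action matching to straight fields generated by convex potentials, and recover the dual transport problem. This is the case $F=0$ of Lemma 2.3. We know of no earlier exactness result at finite penalty.

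Equations (5) and (9) form a pressureless Euler–Poisson system with background density $\rho_t$. With a uniform background, $J_\lambda$ is the action used for cosmological reconstruction by Brenier et al. (2003) and Loeper (2006). Our duality argument follows the pattern used there and in mean field planning (Orrieri et al., 2019). What is new here is that self-distillation solves this problem.

## 5 A Gaussian example

The mechanism can be checked by hand. Let $I$ be the linear interpolant between independent samples of $\mathsf N(0,1)$ and $\mathsf N(0,\sigma_1^2)$, and let $\sigma_t$ be its standard deviation. Take the Euler student, $\nu_t=\rho_t$, and a linear teacher $\hat b_t(x)=k_tx$. Up to a constant,
$$\mathcal L_\lambda(k)=\int_0^1\sigma_t^2\Big[(k_t-\dot\sigma_t/\sigma_t)^2+\lambda(\dot k_t+k_t^2)^2\Big]dt.$$
A bound on the loss bounds $k$ in $L^2$, then $\dot k$ in $L^1$, and hence $k$ in $L^\infty$ and $H^1$. A minimizer therefore exists for every $\lambda$.

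The teacher's standard deviation is $m_t=\exp\int_0^tk_s\,ds$. In the direction $\delta k=m^{-2}$, the variation of $\dot k+k^2$ is zero, and that of the first term is
$$2\int_0^1\frac{\sigma_t^2}{m_t^2}\Big(\frac{\dot m_t}{m_t}-\frac{\dot\sigma_t}{\sigma_t}\Big)dt=1-\frac{\sigma_1^2}{m_1^2}.$$
Thus $m_1=\sigma_1$ for every $\lambda$.

## 6 Conclusion

A student that cannot imitate its teacher can be allowed to change it. With Eulerian feedback, the teacher gives up the training marginals and keeps the target.

Our results concern population losses and a teacher that is free to vary in function space. We do not prove that training converges, and we report no experiments. Proposition 2.5 holds for all $\lambda$, but we show that regular potentials reach its infimum only in the setting of Proposition 2.6, whose constants may grow quickly with dimension. We have not proved existence of stationary points for general corrections, for transposed feedback, or for sampling from $\mu_s$.

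## A Proofs

For a regular teacher, $\hat b$ and $a$ grow at most linearly, and $\phi$ and $F$ at most quadratically. Finite second moments therefore suffice for the expectations below.

We use one approximation fact repeatedly. Suppose that $G$ and $\nabla G$ are continuous and $|\nabla G|\le C(1+|x|)$. Multiplying by a cutoff $\zeta(x/R)$ and mollifying gives $G_n\in C_c^\infty$ with
$$\|\nabla G_n-\nabla G\|\to0,\qquad\Delta_\gamma(G_n)\to\Delta_\gamma(G), \tag{17}$$
whenever $\int_0^1\mathbb E|\gamma_t|^2dt<\infty$. Indeed, the term created by differentiating the cutoff is at most $C(1+|x|)\mathbf 1_{|x|\ge R}$. In particular, (17) applies to $F$, and to $D\eta$ for test functions $\eta$.

### A.1 Stationary points

**Proof of Lemma 2.1.** The chain rule gives
$$\frac{d}{dt}\eta_t(\hat x_t)=D\eta_t(\hat x_t),\qquad \frac{d}{dt}\eta_t(I_t)=D\eta_t(I_t)-(\hat b_t(I_t)-\dot I_t)\cdot\nabla\eta_t(I_t).$$
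Integrate, take expectations and subtract. Both curves start with law $\rho_0$, so
$$\int_0^1\mathbb E\big[(\hat b_t(I_t)-\dot I_t)\cdot\nabla\eta_t(I_t)\big]dt=\int\eta_1\,d(\mu_1-\rho_1)-\Delta_{\hat x}(D\eta). \tag{18}$$
Substituting into (6) proves (7). ∎

Identity (18) does not require $\hat b$ to be a gradient. It holds for every $C^1$ function $\eta$ such that $\nabla\eta$ grows at most linearly and $D\eta$ at most quadratically.

**Proof of Proposition 2.2.** For $f\in C_c^\infty(\Omega)$ and $G\in C_c^\infty([0,1]\times\Omega)$, set
$$\eta_t(x)=f(\Phi_{t,1}(x))-\int_t^1G_s(\Phi_{t,s}(x))\,ds. \tag{19}$$
Then $\eta_1=f$ and $D\eta=G$. The flow consists of $C^2$ diffeomorphisms, and $\partial_t\eta=G-\hat b\cdot\nabla\eta$, so $\eta$ is a test function.

Taking $G=0$ in (7) gives
$$\delta\mathcal L_\lambda[\eta^f]=2\int f\,d(\mu_1-\rho_1).$$
Since $\sup|\eta^f|=\sup|f|$, this proves the total variation bound. It also shows that stationarity implies $\mu_1=\rho_1$. Taking $f=0$ gives the second condition in (8).

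Conversely, suppose that (8) holds. By (17), its second condition holds with $G=D\eta$ for every test function, so (7) vanishes. ∎

**Proof of Lemma 2.3.** By (5), along any absolutely continuous curve,
$$|\nabla\phi_t(\gamma_t)-\dot\gamma_t|^2=|\dot\gamma_t|^2+2F_t(\gamma_t)-2\frac{d}{dt}\phi_t(\gamma_t).$$
Write $[\phi]=\int\phi_1d\rho_1-\int\phi_0d\rho_0$. For an interpolant, integration gives
$$\int_0^1\mathbb E|\nabla\phi_t(\gamma_t)-\dot\gamma_t|^2dt=\mathcal A(\gamma)+2\int_0^1\mathbb EF_t(\gamma_t)\,dt-2[\phi]. \tag{20}$$
Subtract this from the same identity for $I$. The terms $[\phi]$ cancel. ∎

**Proof of Proposition 2.4.** By Proposition 2.2, $\hat x$ is an interpolant. Lemma 2.3 with $\gamma=\hat x$ gives $\mathcal L_b=\mathcal A(I)-\mathcal A(\hat x)-2\Delta_{\hat x}(F)$. By (8) and (17),
$$\Delta_{\hat x}(F)=\lambda\langle r,a\rangle=\lambda\langle r,r+q\rangle=\lambda\|r\|^2.$$
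This proves (11).

By (3), $\frac{d}{ds}\hat X_{s,1}(\hat x_s)=(1-s)r_{s,1}(\hat x_s)$. Integrating and applying Cauchy–Schwarz,
$$\mathbb E|\hat x_1-\hat X_{0,1}(\hat x_0)|^2\le\frac13\int_0^1\mathbb E|r_{s,1}(\hat x_s)|^2ds\le\frac\kappa3\mathcal L_{\mathsf{ESD}}.$$
Now use $\hat x_1\sim\rho_1$, identity (11), and the bounds $\mathcal L_b\ge0$ and $\mathcal A(\hat x)\ge W_2^2(\rho_0,\rho_1)$. ∎

### A.2 The hidden interpolant

We use three classical results.

- **Minimax** (Fan, 1953). Let $\Psi$ be real valued on a product of convex sets, the first of which is compact Hausdorff. If $\Psi$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min\sup\Psi=\sup\min\Psi$.
- **Kantorovich duality** (Ambrosio et al., 2021, Lecture 3). For a lower semicontinuous cost $c$ that is bounded below, the optimal transport cost equals $\sup(\int g\,d\rho_1-\int f\,d\rho_0)$ over bounded Lipschitz $f,g$ with $g(y)-f(x)\le c(x,y)$.
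- **Value functions** (Cannarsa and Sinestrari, 2004, Chapter 6). For $F\in C_c^\infty$ and bounded Lipschitz $f$, the function
$$\phi_t(y)=\min_{\omega_t=y}\Big\{f(\omega_0)+\int_0^t\big(\tfrac12|\dot\omega_s|^2+F_s(\omega_s)\big)ds\Big\} \tag{21}$$
is continuous, equals $f$ at $t=0$, is locally Lipschitz for $t>0$, and solves $\partial_t\phi+\frac12|\nabla\phi|^2=F$ almost everywhere.

Translating curves in (21) gives $|\nabla\phi|\le\operatorname{Lip}f+\sup|\nabla F|$. The equation then bounds $\partial_t\phi$, so (21) is a rough potential.

**Proof of Proposition 2.5.** We identify interpolants with their laws, so that they can be mixed, and put $K=\mathcal A(I)$. For $G\in C_c^\infty$, define
$$\Psi(\gamma,G)=\mathcal A(\gamma)+2\Delta_\gamma(G)-\lambda\|\nabla G\|^2.$$
Optimizing over multiples of $G$ shows that $J_\lambda(\gamma)=\sup_G\Psi(\gamma,G)$.

*Step 1: existence.* The function $\Psi$ is concave in $G$. It is affine in the law of $\gamma$, and lower semicontinuous for weak convergence of laws on $C([0,1];\Omega)$. The set $\mathcal P$ of interpolants with $\mathcal A\le K+1$ is closed, and it is tight by Arzelà–Ascoli. Hence it is compact. Since $J_\lambda\ge\mathcal A$ and $J_\lambda(I)=K$, the lower semicontinuous functional $J_\lambda$ attains its global minimum $J^*\le K$ at some $\gamma^\lambda$ with $\mathcal A(\gamma^\lambda)\le K$.

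*Step 2: lower bound.* Suppose that $J_\lambda(\gamma)<\infty$. By the Riesz theorem, there is a unique $a^\gamma$ in the $L^2(\nu)$-closure of $\{\nabla G:G\in C_c^\infty\}$ with $\Delta_\gamma(G)=\lambda\langle a^\gamma,\nabla G\rangle$. It satisfies $J_\lambda(\gamma)=\mathcal A(\gamma)+\lambda\|a^\gamma\|^2$.

For regular $\phi$, (17) gives $\Delta_\gamma(F)=\lambda\langle a^\gamma,a\rangle$. Add $\lambda\|a\|^2$ to (10) and complete the square:
$$\mathcal L_\lambda(\phi)=K-J_\lambda(\gamma)+\int_0^1\mathbb E|\nabla\phi_t(\gamma_t)-\dot\gamma_t|^2dt+\lambda\|a-a^\gamma\|^2. \tag{22}$$

Now let $\phi$ be rough. Since $\rho_t$ has a density for almost every $t$, Rademacher's theorem shows that (20) still holds for the curve $I$. Let $\phi^\delta$ be the spatial mollification of $\phi$ at scale $\delta$. Its gradient is jointly continuous, and Jensen's inequality gives
$$\partial_t\phi^\delta\le F+\delta\sup|\nabla F|-\tfrac12|\nabla\phi^\delta|^2.$$
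The right side is continuous, so we may integrate this inequality along $\gamma$. We obtain (20) with $\nabla\phi^\delta$ on the left, with $\le$ in place of equality, and with an error $O(\delta)$. Therefore
$$\mathcal L_\lambda(\phi)\ge K-J_\lambda(\gamma)+\limsup_{\delta\to0}\int_0^1\mathbb E|\nabla\phi^\delta_t(\gamma_t)-\dot\gamma_t|^2dt. \tag{23}$$
Taking $\gamma=\gamma^\lambda$ in (22) and (23) yields $\mathcal L_\lambda^*\ge K-J^*$.

*Step 3: upper bound.* Fix $\varepsilon>0$. The minimax theorem gives a $G$ with $\Psi(\cdot,G)\ge J^*-\varepsilon$ on $\mathcal P$. We first remove the restriction to $\mathcal P$.

For any interpolant $\gamma$, set $p=1/(1+\mathcal A(\gamma))$. The mixture of $\gamma^\lambda$ and $\gamma$ with weights $1-p$ and $p$ lies in $\mathcal P$. Since $\Psi(\gamma^\lambda,G)\le J^*$, we get $J^*-\varepsilon\le(1-p)J^*+p\Psi(\gamma,G)$. Equivalently,
$$\Psi(\gamma,G)+\varepsilon\mathcal A(\gamma)\ge J^*-\varepsilon.$$
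Put $F=G/(1+\varepsilon)$. Concavity and $\Psi(\gamma,0)=\mathcal A(\gamma)$ give
$$\Psi(\gamma,F)\ge\frac{J^*-\varepsilon}{1+\varepsilon}\qquad\text{for every interpolant }\gamma.$$

Let $c(x,y)$ be the minimum of $\int_0^1(\frac12|\dot\omega_t|^2+F_t(\omega_t))dt$ over curves from $x$ to $y$. This cost is continuous and differs from half the squared distance by at most $\sup|F|$. Take an optimal coupling for $c$ and join its endpoints by a measurable selection of minimizing curves. This gives an interpolant $\gamma$ for which $\frac12\mathcal A(\gamma)+\int_0^1\mathbb EF_t(\gamma_t)dt$ is the optimal cost.

Choose $f,g$ within $\varepsilon$ of the supremum in Kantorovich duality, and define $\phi$ by (21). Then $\phi_0=f$ and $\phi_1\ge g$, so
$$[\phi]\ge\tfrac12\mathcal A(\gamma)+\int_0^1\mathbb EF_t(\gamma_t)\,dt-\varepsilon.$$
Using (20) for $I$,
$$\mathcal L_\lambda(\phi)=K+2\int_0^1\mathbb EF_t(I_t)\,dt-2[\phi]+\lambda\|\nabla F\|^2\le K-\Psi(\gamma,F)+2\varepsilon.$$
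Letting $\varepsilon\to0$ proves $\mathcal L_\lambda^*=K-J^*$. Identity (14) is now (22) with $\gamma=\gamma^\lambda$.

*Step 4: consequences.* For (i), start $\hat x$ at $\gamma_0^\lambda$. Grönwall's inequality gives
$$|\hat x_1-\gamma_1^\lambda|\le e^{\hat L}\int_0^1|\nabla\phi_t(\gamma_t^\lambda)-\dot\gamma^\lambda_t|\,dt.$$
Square, take expectations and apply (14).

For (ii), let $\phi$ be regular and stationary. By (8), $\hat x$ is an interpolant with $J_\lambda(\hat x)<\infty$. By (17), $a$ lies in the closure used in Step 2, so $a^{\hat x}=a$. Then (22) gives $\mathcal L_\lambda(\phi)=K-J_\lambda(\hat x)\le\mathcal L^*_\lambda$, and equality must hold.

For (iii), equations (14) and (23) show that the velocities of a minimizing sequence, mollified when rough and evaluated at $\gamma_t^\lambda$, converge in $L^2$ to $\dot\gamma_t^\lambda$. They are therefore Cauchy in $L^2(\mathsf{Law}(\gamma^\lambda_t)\,dt)$. Their limit $b^\lambda$ satisfies $b^\lambda_t(\gamma^\lambda_t)=\dot\gamma^\lambda_t$, which determines it independently of the sequence. ∎

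### A.3 The optimal transport limit

**Proof of Proposition 2.6.** For smooth positive densities on the torus, $T=\mathrm{id}+\nabla\theta^*$, where $\theta^*$ is smooth and periodic and $\nabla T$ is positive definite (Cordero-Erausquin, 1999, with Schauder estimates for the higher derivatives). We solve (8) by a fixed point argument around $T$.

Write $|\cdot|_k$ for the norm of $C^{k,1/2}(\mathbb T^d)$. For small $\epsilon_1,\epsilon_2$, let $\mathcal K$ consist of the pairs $(\theta,F)$ with zero spatial means such that
$$|\theta|_3\le\epsilon_1,\qquad|F_t|_3\le\epsilon_2,\qquad|F_t-F_s|_2\le|t-s|.$$
This set is convex. It is compact in $C^3\times C([0,1];C^3)$ by Arzelà–Ascoli and interpolation. Constants below do not depend on $\lambda$, $\epsilon_1$ or $\epsilon_2$.

*Step 1: trajectories.* Given $(\theta,F)\in\mathcal K$, solve
$$\ddot Y_t=\nabla F_t(Y_t),\qquad Y_0=\mathrm{id},\qquad\dot Y_0=\nabla(\theta^*+\theta).$$
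Differentiating twice in $x$ and applying Grönwall's inequality bounds $|Y_t-\mathrm{id}|_2$ and $|\dot Y_t|_2$. Hence $|\nabla F_t\circ Y_t|_2\le C\epsilon_2$, and
$$|Y_t-\mathrm{id}-t\nabla(\theta^*+\theta)|_2\le C\epsilon_2. \tag{24}$$
The matrices $\mathrm{Id}+t\nabla^2\theta^*$ are uniformly positive definite. For small $\epsilon_1,\epsilon_2$, the maps $Y_t$ are therefore strongly monotone on the covering space. They are diffeomorphisms whose inverses are uniformly $C^{2,1/2}$.

Set $u_t=\dot Y_t\circ Y_t^{-1}$ and $\mu_t=Y_t\sharp\rho_0$. Then $|u_t|_2+|\mu_t|_1\le C$. The continuity equation $\partial_t\mu=-\nabla\cdot(\mu u)$ gives $|\mu_t-\mu_s|_0\le C|t-s|$.

*Step 2: updating the force.* Let $F_t'$ be the mean-zero solution of
$$-\lambda\nabla\cdot(\nu_t\nabla F_t')=\mu_t-\rho_t.$$
Schauder estimates, applied to this equation and to its difference at two times, give
$$|F'_t|_3\le C_0/\lambda,\qquad|F'_t-F'_s|_2\le C_0|t-s|/\lambda.$$

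*Step 3: updating the initial velocity.* For a small periodic field $Z$, let
$$M(Z)=\rho_1(T+Z)\det(\nabla T+\nabla Z)-\rho_0.$$
This function has mean zero, and it vanishes exactly when $(T+Z)\sharp\rho_0=\rho_1$. In particular, $M(0)=0$. The Piola identity identifies its linearization. Since $\rho_1$ is smooth and $C^{1,1/2}$ is an algebra,
$$\big|M(Z)-\nabla\cdot(\rho_0(\nabla T)^{-1}Z)\big|_1\le C|Z|_2^2.$$
The operator $B\theta=\nabla\cdot(\rho_0(\nabla T)^{-1}\nabla\theta)$ is uniformly elliptic. It is an isomorphism from mean-zero $C^{3,1/2}$ onto mean-zero $C^{1,1/2}$. Define
$$\theta'=\theta-B^{-1}M(Y_1-T).$$
By (24), $|Y_1-T-\nabla\theta|_2\le C\epsilon_2$. The term linear in $\theta$ therefore cancels, leaving $|\theta'|_3\le C_1(\epsilon_2+\epsilon_1^2)$.

*Step 4: the fixed point.* Choose $\epsilon_2=C_0/\lambda$ and $\epsilon_1=2C_1\epsilon_2$. For large $\lambda$ these are small and $\epsilon_1^2\le\epsilon_2$, so $(\theta,F)\mapsto(\theta',F')$ maps $\mathcal K$ into itself.

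This map is continuous. Convergence of the inputs gives uniform convergence of $Y$ and $\nabla Y$, and hence of $\mu$ and $M(Y_1-T)$. The outputs then converge in $L^2$, and therefore in $\mathcal K$ by compactness. Schauder's fixed point theorem gives a pair for which $\mu_1=\rho_1$ and (9) holds.

*Step 5: the potential.* Define $\phi$ by
$$\phi_t(Y_t(x))=(\theta^*+\theta)(x)+\int_0^t\big(\tfrac12|\dot Y_s(x)|^2+F_s(Y_s(x))\big)ds.$$
The spatial gradient of the integrand is $\frac{d}{ds}(\nabla Y_s^\top\dot Y_s)$. The gradient of the right side is thus $\nabla Y_t^\top\dot Y_t$, which gives $\nabla\phi_t=u_t$. Differentiating in time gives $\partial_t\phi+\frac12|\nabla\phi|^2=F$.

Hence $\phi$ is regular and satisfies (8). It is stationary by Proposition 2.2 and minimizing by Proposition 2.5(ii). Any other regular stationary potential is also minimizing. Applying (22) to it with $\gamma_t=Y_t(x_0)$, and using $\mu_t>0$, shows that its gradient is $u$. Finally, $\hat X_{0,1}-T=\nabla\theta$ and $|\theta|_3\le2C_0C_1/\lambda$. ∎

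### A.4 The converse

**Proof of Proposition 2.7.** We first prove a criterion. Suppose that $\mathcal R$ has a smooth gradient $g$ at a smooth field $\hat b$, and that
$$\delta\mathcal R[\nabla\eta^f]\ne0\quad\text{for some smooth }f. \tag{25}$$
We claim that $\hat b$ is a biased stationary point for suitable data. Solve the linear equation
$$\partial_t\rho+\nabla\cdot(\rho\hat b)=-\tfrac\lambda2\nabla\cdot g,\qquad\rho_0=1.$$
The solution is smooth, has unit mass, and equals $\mu+O(\lambda)$, so it is positive for small $\lambda$. Put $b=\hat b+\lambda g/(2\rho)$. Then $\partial_t\rho+\nabla\cdot(\rho b)=0$, and the trajectories of $b$ form an interpolant $I$ with marginals $\rho_t$.

For this interpolant, the $L^2$ gradient of $\mathcal L_b+\lambda\mathcal R$ at $\hat b$ is $2\rho(\hat b-b)+\lambda g=0$. Thus $\hat b$ is stationary in every direction. By (18),
$$2\int f\,d(\mu_1-\rho_1)=-\lambda\,\delta\mathcal R[\nabla\eta^f]\ne0,$$
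which proves the claim.

*(i)* Let $\nabla\phi^\epsilon$ be such a curve, and set $\eta=\partial_\epsilon\phi^\epsilon$. Since the acceleration is constant, $\nabla D\eta=0$. After subtracting a function of time, we have $D\eta=0$, so $\eta=\eta^f$ with $f=\eta_1$. The criterion forces $\frac{d}{d\epsilon}\mathcal R(\nabla\phi^\epsilon)=0$.

*(ii)* For the Euler student, the Lagrangian residual is
$$\ell_{s,t}(x)=\hat b_s(x)-\hat b_t(y),\qquad y=x+\tau\hat b_s(x),\quad\tau=t-s.$$
The progressive residual is $\hat X_{s,t}-\hat X_{u,t}\circ\hat X_{s,u}=(t-u)\ell_{s,u}$. Both penalties therefore have the form
$$\mathcal R=\iint_{s<t}w(t)\int|\ell_{s,t}|^2dx\,ds\,dt,$$
with $w=1$ for LSD and $w=(1-t)^3/3$ for PSD.

We use functions of one coordinate. Take the gradient field $\hat b_t=\epsilon\,t\,p(x)$, with $p(x)=\sin2\pi x$ and $\epsilon>0$ small. The variation of the residual is
$$\delta\ell_{s,t}=h_s(x)-h_t(y)-\tau\nabla\hat b_t(y)h_s(x).$$
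The map $x\mapsto y$ is a diffeomorphism, so a change of variables in the middle term shows that $\mathcal R$ has a smooth gradient. For $h=\nabla\eta^f$, expanding the flow gives
$$h_t=f'+\tfrac\epsilon2(1-t^2)(pf')'+O(\epsilon^2).$$
Consequently, uniformly in $(s,t,x)$,
$$\ell_{s,t}=-\epsilon\tau p+O(\epsilon^2),\qquad\delta\ell_{s,t}=\tfrac\epsilon2\tau^2(pf''-p'f')+O(\epsilon^2).$$
Choose $f=p^2$ and integrate by parts:
$$2\int\ell_{s,t}\,\delta\ell_{s,t}\,dx=\tfrac32\epsilon^2\tau^3\int|f'|^2dx+O(\epsilon^3).$$
Thus (25) holds for small $\epsilon$.

*(iii)* With the same $p$, take $\hat b_t(x)=\chi(t)p(x_2)e_1$, where $\chi$ is smooth, equals $0$ near $t=0$, and equals $1$ near $t=1$. Then $a=\chi'p\,e_1$ vanishes near both endpoints. Integration by parts shows that $\mathcal R$ has a smooth gradient.

The function $f=p(x_2)^2$ is invariant under the flow, so $h=\nabla\eta^f=2pp'e_2$ and $Dh=0$. Hence $\delta a=\nabla\hat b\,h=2\chi p(p')^2e_1$, and
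$$\delta\mathcal R[h]=4\int_0^1\chi\chi'\,dt\int p^2(p')^2dx>0.$$
Again (25) holds. ∎

### A.5 Algorithmic variants

**Proof of Proposition 3.1.** For every regular field, the product rule gives $\mathfrak D\nabla\eta=\nabla D\eta$. Taking $h=\nabla\eta^f$ in (16) removes the second term, and (18) yields $\mu_1=\rho_1$.

For the energy identity, we use the Weber transformation from fluid mechanics. Set
$$\chi_t(x)=\frac12\int_0^t|\hat b_s(\Phi_{t,s}(x))|^2ds,\qquad h=\hat b-\nabla\chi.$$
Then $D\chi=\frac12|\hat b|^2$ and $\mathfrak D\hat b=a+\frac12\nabla|\hat b|^2$, so $\mathfrak Dh=a$.

The field $h$ is $C^1$ with linear growth. The cutoffs $\zeta^R_t(x)=\zeta(\Phi_{t,0}(x)/R)$ satisfy $D\zeta^R=0$, so $\mathfrak D(\zeta^Rh)=\zeta^Ra$. By dominated convergence, (16) holds for $h$. Applying (18) to $\chi$ and using $\mu_1=\rho_1$, the first term of (16) becomes
$$\int_0^1\mathbb E\Big[\tfrac12|\hat b_t(I_t)|^2-\hat b_t(I_t)\cdot\dot I_t\Big]dt+\tfrac12\mathcal A(\hat x)=\tfrac12\big(\mathcal L_b-\mathcal A(I)+\mathcal A(\hat x)\big).$$
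The second term is $\lambda\langle r,a\rangle=\lambda\|r\|^2$. This proves (11), and (12) follows as before. ∎

**Proof of Proposition 3.2.** Steps 1 and 5 of Appendix A.3, with $(\theta,F)=(0,0)$, give a regular potential $\phi^{\mathsf{OT}}$ with trajectories $\gamma^{\mathsf{OT}}$ and zero acceleration. Write $H=H(\gamma^{\mathsf{OT}})$, which is finite by the Poincaré inequality. By (10) and (17), every regular potential satisfies
$$\mathcal L_b+\Lambda\|a\|\ge\mathcal A(I)-\mathcal A(\gamma^{\mathsf{OT}})+\int_0^1\mathbb E|\nabla\phi_t(\gamma^{\mathsf{OT}}_t)-\dot\gamma^{\mathsf{OT}}_t|^2dt+(\Lambda-2H)\|a\|.$$
The value of the left side at $\phi^{\mathsf{OT}}$ is $\mathcal A(I)-\mathcal A(\gamma^{\mathsf{OT}})$. If $\Lambda\ge2H$, this is the minimum. The minimizing field is unique because $\gamma_t^{\mathsf{OT}}$ has a positive density.

If $\Lambda<2H$, choose a smooth $G$ with $2\Delta_{\gamma^{\mathsf{OT}}}(G)>\Lambda\|\nabla G\|$, and solve $D\eta=G$ by (19). By (5) and (18), passing from $\phi^{\mathsf{OT}}$ to $\phi^{\mathsf{OT}}+\epsilon\eta$ changes the objective by
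$$\epsilon\big(\Lambda\|\nabla G\|-2\Delta_{\gamma^{\mathsf{OT}}}(G)\big)+O(\epsilon^2),$$
which is negative for small $\epsilon>0$. ∎
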